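# Optimality Conditions for Vector Optimization Problems under Abadie-Type Qualifications: Single Multipliers and Scalarized Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** The KKT condition of Huang, Li and Wu for weakly efficient solutions of a vector optimization problem (VOP) in a Banach space uses two multipliers for each equality constraint and the convex hull of the Michel-Penot (MP) subdifferentials of the objectives. We sharpen both terms, for Fréchet differentiable or Lipschitz objectives and Gâteaux differentiable or Lipschitz constraints. Under their Abadie qualification, one multiplier per constraint is enough, up to a weak\* closure of the multiplier cone which cannot be omitted in general. Under their Zangwill qualification, or under a new arcwise Abadie qualification, the convex hull can in addition be replaced by the MP subdifferential of one weighted sum of the objectives. The Abadie qualification alone does not allow this. For differentiable equality constraints, the arcwise qualification is necessary and sufficient for the latter rule to hold for all Lipschitz objectives, provided that the linearized cone is pointed or that the objectives may depend on one additional free variable. We also characterize the constraint systems for which the former rule holds for all Lipschitz objectives, with or without the closure.

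**Keywords** Vector optimization problem · Optimality condition · Constraint qualification · Nonsmooth equality constraint · MP subdifferential

## 1 Introduction

Let $X$ be a real Banach space with dual $X^*$. We write co for the convex hull, $\mathrm{cl}^*$ for the weak\* closure, and $\Delta=\{\lambda\in\mathbb R^L_+:\sum_l\lambda_l=1\}$ for the unit simplex. A polytope is the convex hull of a nonempty finite set. We study the problem

$$
\begin{aligned}
\text{(VOP)}\quad \min\quad & F(x)=(f_1(x),\dots,f_L(x))^T,\\
\text{s.t.}\quad & u_i(x)\le 0,\quad i=1,\dots,m,\\
& v_j(x)=0,\quad j=1,\dots,n,
\end{aligned}
$$

with real functions $f_l,u_i,v_j$ on $X$ and $m,n\ge0$. Its feasible set is denoted by $K$. A point $\hat x\in K$ is *locally weakly efficient* if no $x\in K$ near $\hat x$ satisfies $f_l(x)<f_l(\hat x)$ for all $l$. Put $M=\{i:u_i(\hat x)=0\}$.

Throughout the paper, each $u_i$ $(i\in M)$ and each $v_j$ is Gâteaux differentiable at $\hat x$ or Lipschitz near $\hat x$. We write $F\in\mathcal F_1$ if each $f_l$ is Fréchet differentiable at $\hat x$ or Lipschitz near $\hat x$. The larger class $\mathcal F_2$ is defined in the same way with Gâteaux differentiability.

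Let $\partial^\diamond$ be the Michel-Penot (MP) subdifferential [1, 2], and let $\mathcal A$ be the union of the sets

$$
\sum_{i\in M}\alpha_i\partial^\diamond u_i(\hat x)+\sum_{j}\beta_j\partial^\diamond v_j(\hat x)-\sum_{j}\beta'_j\partial^\diamond v_j(\hat x),\qquad \alpha_i,\beta_j,\beta_j'\ge0 .
$$

Extending a scalar result of Ye [3], Huang, Li and Wu [4, Theorem 2.1] proved that a weakly efficient solution satisfies

$$
0\in \mathrm{co}\Big\{\bigcup_{l}\partial^\diamond f_l(\hat x)\Big\}+\mathcal A. \tag{1}
$$

They assume either $F\in\mathcal F_1$ and the nondifferentiable Abadie constraint qualification (CQ), or $F\in\mathcal F_2$ and the generalized Zangwill CQ. Both CQs include the closedness of $\mathcal A$. We read this as weak\* closedness, which is what the bipolar argument in [4] uses.

Condition (1) loses information in two places. First, $\mathcal A$ contains the linear span of every $\partial^\diamond v_j(\hat x)$. For the constraint $|x_1|-x_2=0$ at the origin of $\mathbb R^2$, for instance, (1) holds whatever the objective is. Second, the subgradients of the $f_l$ are chosen independently, so kinks which cancel in a weighted sum go unnoticed.

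Let $N$ be the union of the sets

$$
\sum_{i\in M}\alpha_i\partial^\diamond u_i(\hat x)+\sum_{j}\beta_j\partial^\diamond v_j(\hat x),\qquad \alpha_i\ge0,\quad \beta_j\in\mathbb R .
$$

This cone is nonconvex in general, and $\mathrm{co}\,N=\mathcal A$. We consider the conditions

$$
0\in \mathrm{co}\Big\{\bigcup_{l}\partial^\diamond f_l(\hat x)\Big\}+\mathrm{cl}^*N \tag{2}
$$

and

$$
0\in\partial^\diamond(\lambda^TF)(\hat x)+\mathrm{cl}^*N\quad\text{for some }\lambda\in\Delta. \tag{3}
$$

Condition (3) implies (2), and (2) implies (1) when $\mathcal A$ is weak\* closed.

Rules with one multiplier per constraint are known under other hypotheses. Ioffe [5] proved a Fritz John rule with MP subdifferentials for Lipschitz data. Ye [6] treated mixed differentiable and Lipschitz data, and derived KKT conditions from Mangasarian-Fromovitz, metric regularity and calmness assumptions. Under a CQ of Abadie type, however, the Fritz John rule may be vacuous and no error bound need hold. For CQs in directionally differentiable multiobjective problems, see [7]. The quasidifferential conditions of Dolgopolik [8] are of a different kind, and they too have two multipliers for each equality. Weakest CQs for smooth problems were found by Gould and Tolle [9] in the scalar case, and by Haeser and Ramos [10] and Stein and Volk [11] in the vector case. For smooth data (1), (2) and (3) coincide, so the questions studied here do not arise in those works.

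Our aim is to determine when (1) can be strengthened to (2) or (3). In Sect. 2, with no closedness assumption, we prove (2) for $F\in\mathcal F_1$ under the Abadie CQ. We prove (3) for $F\in\mathcal F_2$ under the Zangwill CQ, and for $F\in\mathcal F_1$ under an arcwise Abadie CQ, which tests Lipschitz arcs instead of rays. In Sect. 3, we show that the Abadie CQ does not imply (3). For differentiable equality constraints, we show that the arcwise CQ is the weakest one giving (3) for all Lipschitz objectives, if the linearized cone is pointed or one free variable is added. Finally, we give the weakest CQs for (2) on $\mathcal F_1$, with and without the closure.

## 2 Optimality Conditions for (VOP)

In this section we derive (2) and (3). The main step is to show that, if (3) fails, then all the objectives decrease along an arc which satisfies the linearized constraints.

From now on we translate so that $\hat x=0$ and $F(0)=0$, and we omit the base point from the notation. We begin with the definitions.

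**Definition 2.1** For $d\in X$, put

$$
\rho(d)=\liminf_{t\downarrow0}\frac{\mathrm{dist}(td,K)}{t}.
$$

The contingent cone of $K$ is $T_K=\{d:\rho(d)=0\}$. The cone $D_K$ of feasible directions consists of those $d$ for which $td\in K$ for all small $t>0$.

The function $\rho$ is nonnegative, positively homogeneous and 1-Lipschitz.

**Definition 2.2** (See [1]) The MP directional derivative and the MP subdifferential of $g:X\to\mathbb R$ at $0$ are

$$
g^\diamond(d)=\sup_{z\in X}\limsup_{t\downarrow0}\frac{g(tz+td)-g(tz)}{t},\qquad
\partial^\diamond g=\{\xi\in X^*:\langle\xi,\cdot\rangle\le g^\diamond\}.
$$

**Lemma 2.1** (See [1, 2] and [4, Lemma 2.1]) *Let each of $g,g_1$ be Gâteaux differentiable at $0$ or Lipschitz near $0$.*

(i) *The set $\partial^\diamond g$ is nonempty, convex and weak\* compact, and $g^\diamond$ is its support function. In the differentiable case, $\partial^\diamond g=\{Dg(0)\}$.*

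(ii) *One has $\partial^\diamond(tg)=t\,\partial^\diamond g$ for $t\in\mathbb R$, and $(-g)^\diamond(d)=g^\diamond(-d)$.*

(iii) *One has $\partial^\diamond(g+g_1)\subseteq\partial^\diamond g+\partial^\diamond g_1$.*

For $F\in\mathcal F_2$, let $\tilde F=(\tilde f_1,\dots,\tilde f_L)^T$ be obtained by replacing each component that is not Lipschitz near $0$ by its derivative at $0$. Let $c>0$ be a common Lipschitz constant of the $\tilde f_l$ near $0$. For each $d$ we have $F(td)-\tilde F(td)=o(t)$, and therefore

$$
q(\lambda,d):=(\lambda^TF)^\diamond(d)=(\lambda^T\tilde F)^\diamond(d).
$$

Thus Lemma 2.1 applies to $\lambda^TF$, and it shows that (3) implies (2). The function $q$ is sublinear in $d$, and $|q(\lambda,d)-q(\mu,d)|\le c\|\lambda-\mu\|_1\|d\|$. We also put $h_F=\max_l f_l^\diamond$. This is the support function of the weak\* compact set $\mathrm{co}\{\bigcup_l\partial^\diamond f_l\}$.

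The next lemma is a form of Clarke's exact penalization by the distance function [12].

**Lemma 2.2** *Let $F\in\mathcal F_1$ and let $0$ be locally weakly efficient. Then*

$$
\max_l\tilde f_l(x)+c\,\mathrm{dist}(x,K)\ge-o(\|x\|)\quad\text{as }x\to0, \tag{4}
$$

*and*

$$
h_F(d)+c\rho(d)\ge0,\quad\forall d\in X. \tag{5}
$$

*Proof* For small $x$, choose $y\in K$ with $\|y-x\|\le\mathrm{dist}(x,K)+\|x\|^2$. Then $\|y\|\le3\|x\|$, so $F(y)-\tilde F(y)=o(\|x\|)$. Hence

$$
0\le\max_lf_l(y)\le\max_l\tilde f_l(x)+c\|y-x\|+o(\|x\|),
$$

which gives (4). To get (5), put $x=t_kd$, where $t_k\downarrow0$ realizes the lower limit $\rho(d)$, and divide by $t_k$. □

We split $N$ according to the signs of the multipliers. Let $S=\{-1,1\}^n$, which is a singleton if $n=0$. For $s\in S$, let $N_s$ be the convex cone obtained by requiring $s_j\beta_j\ge0$ for all $j$ in the definition of $N$. Put

$$
U=\{d:u_i^\diamond(d)\le0,\ \forall i\in M\},\qquad
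C_s=\{d\in U:(s_jv_j)^\diamond(d)\le0,\ \forall j\}.
$$

These are closed convex cones, and $C_s$ is the polar of $N_s$ in $X$ by Lemma 2.1.

**Lemma 2.3** *Let $D\subseteq X^*$ be nonempty, convex and weak\* compact, with support function $h$. Then $0\notin D+\mathrm{cl}^*N$ if and only if, for each $s\in S$, there is $d_s\in C_s$ with $h(d_s)<0$.*

*Proof* Since $S$ is finite, $\mathrm{cl}^*N=\bigcup_s\mathrm{cl}^*N_s$. The set $D+\mathrm{cl}^*N_s$ is convex and weak\* closed. Its support function equals $h$ on $C_s$ and $+\infty$ elsewhere. By the separation theorem, the set misses $0$ exactly when this function takes a negative value. □

**Definition 2.3** A *linearization* of the equality constraints is a positively homogeneous map $\phi:X\to\mathbb R^n$ such that

$$
\phi_j(z+d)-\phi_j(z)\le v_j^\diamond(d),\quad\forall z,d\in X,\ \forall j. \tag{6}
$$

The corresponding *linearized cone* is $Z_\phi=\{d\in U:\phi(d)=0\}$.

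One may take for $\phi_j$ the function $v_j^\diamond$, the function $-(-v_j)^\diamond$, or the upper or lower Dini derivative of $v_j$. Applying (6) also to the pair $(z+d,-d)$ gives

$$
\varepsilon\big(\phi_j(z+d)-\phi_j(z)\big)\le(\varepsilon v_j)^\diamond(d),\qquad\varepsilon=\pm1. \tag{7}
$$

In particular, $\phi$ is Lipschitz.

**Definition 2.4** Let $P\subseteq X$ be a polytope. A *$P$-arc* is a map $\gamma:[0,b]\to X$, with $b>0$ and $\gamma(0)=0$, such that

$$
\gamma(t')-\gamma(t)\in(t'-t)P\quad\text{whenever }t\le t'. \tag{8}
$$

It *touches* $K$ if $\liminf_{t\downarrow0}\mathrm{dist}(\gamma(t),K)/t=0$.

Thus a $P$-arc is a Lipschitz curve in the span of $P$ whose velocity lies in $P$ almost everywhere. For a linearization $\phi$, we consider three qualifications.

**$\phi$-Abadie CQ** $Z_\phi\subseteq T_K$.

**$\phi$-Zangwill CQ** $Z_\phi\subseteq\mathrm{cl}\,D_K$.

**Arcwise $\phi$-Abadie CQ** For every polytope $P\subseteq U$, every $P$-arc $\gamma$ with $\phi\circ\gamma=0$ touches $K$.

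For $\phi_j=v_j^\diamond$, the first two are the qualifications of [3, 4] without the requirement that $\mathcal A$ be closed. The third lies between them.

**Proposition 2.1** *Consider the following statements:*

(i) *The $\phi$-Zangwill CQ holds.*

(ii) *There is one sequence $t_k\downarrow0$ such that $\mathrm{dist}(t_kd,K)/t_k\to0$ for all $d\in Z_\phi$.*

(iii) *The arcwise $\phi$-Abadie CQ holds.*

(iv) *The $\phi$-Abadie CQ holds.*

*Then* (i)⇒(ii)⇒(iii)⇒(iv).

*Proof* The functions $d\mapsto\mathrm{dist}(td,K)/t$ are 1-Lipschitz, so (i) implies (ii) for every sequence. Assume (ii), and let $\gamma$ be as in the arcwise CQ. The points $\gamma(t_k)/t_k$ lie in the compact set $P\cap Z_\phi$, so a subsequence converges to some $d\in Z_\phi$. Along it, $\mathrm{dist}(\gamma(t_k),K)/t_k\to0$. This proves (iii). Finally, (iv) is the case $P=\{d\}$, $\gamma(t)=td$ of (iii). □

The following lemma handles the equality constraints and the weights of the objectives at the same time. The use of Brouwer's theorem in multiplier rules is classical; see [13], and [8] for a nonsmooth instance. We use it as in the existence theorem of Hartman and Stampacchia [14].

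**Lemma 2.4** *Let $d_s:\Delta\to C_s$ $(s\in S)$ be continuous maps with values in a polytope $P$, and put $P(\lambda)=\mathrm{co}\{d_s(\lambda):s\in S\}$. Let $\phi$ be a linearization, let $\phi(z)=0$ and $r>0$, and let $G:z+rP\to\mathbb R^L$ be continuous. Then there are $\lambda\in\Delta$ and a $P(\lambda)$-arc $\sigma:[0,r]\to X$ such that*

$$
\phi(z+\sigma(t))=0\quad\forall t\in[0,r],\qquad \max_lG_l(z+\sigma(r))=\lambda^TG(z+\sigma(r)).
$$

*Proof* For $\tau\in[-1,1]^n$, put

$$
d(\lambda,\tau)=\sum_{s\in S}\Big(\prod_{j=1}^n\frac{1+s_j\tau_j}{2}\Big)d_s(\lambda)\in P(\lambda).
$$

If $\tau_j=\varepsilon\in\{-1,1\}$, only terms with $s_j=\varepsilon$ occur. By convexity,

$$
\tau_j=\varepsilon\quad\Longrightarrow\quad(\varepsilon v_j)^\diamond(d(\lambda,\tau))\le0. \tag{9}
$$

Fix an integer $k\ge1$ and let $Y=\Delta\times([-1,1]^n)^k$. For $y=(\lambda,\tau^1,\dots,\tau^k)\in Y$, define

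$$
z_0=z,\qquad z_a=z_{a-1}+\frac rk\,d(\lambda,\tau^a)\quad(a=1,\dots,k),
$$

and $H(y)=(G(z_k),\phi(z_1),\dots,\phi(z_k))$. Let $\Pi$ be the Euclidean projection onto $Y$. By Brouwer's theorem, the continuous map $y\mapsto\Pi(y+H(y))$ has a fixed point $y$. It satisfies $\langle H(y),y'-y\rangle\le0$ for all $y'\in Y$. Since $Y$ is a product, this means that

$$
\lambda^TG(z_k)=\max_lG_l(z_k),\qquad \tau^a_j=\mathrm{sign}\,\phi_j(z_a)\ \text{ whenever }\phi_j(z_a)\ne0 .
$$

We claim that $\phi(z_a)=0$ for all $a$. This holds for $a=0$. If $\phi(z_{a-1})=0$ and $\phi_j(z_a)$ is nonzero with sign $\varepsilon$, then (7) and (9) give

$$
0<\varepsilon\big(\phi_j(z_a)-\phi_j(z_{a-1})\big)\le\frac rk(\varepsilon v_j)^\diamond(d(\lambda,\tau^a))\le0,
$$

which is absurd. The claim follows by induction.

Write $\lambda^k$ for the weight just found. Let $\sigma_k$ be the piecewise affine map with $\sigma_k(ar/k)=z_a-z$. It is a $P(\lambda^k)$-arc. The maps $\sigma_k$ have a common Lipschitz constant and take values in the finite-dimensional span of $P$. By the Arzelà-Ascoli theorem, along a subsequence $\sigma_k\to\sigma$ uniformly and $\lambda^k\to\lambda$. Since $d_s$, $\phi$ and $G$ are continuous and the mesh tends to $0$, the pair $(\lambda,\sigma)$ has the required properties. □

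**Proposition 2.2** *Let $F\in\mathcal F_2$ and let $\phi$ be a linearization. If* (3) *fails, then there are a polytope $P\subseteq U$ and a $P$-arc $\gamma:[0,b]\to X$ such that*

$$
\phi(\gamma(t))=0,\qquad\max_l\tilde f_l(\gamma(t))\le-t,\qquad\forall t\in[0,b]. \tag{10}
$$

*Proof* *Step 1: continuous directions of descent.* Fix $s\in S$. By Lemma 2.3 and scaling, for each $\mu\in\Delta$ there is $d_{s,\mu}\in C_s$ with $q(\mu,d_{s,\mu})<-3$. Then $q(\lambda,d_{s,\mu})<-3$ for all $\lambda$ in a neighborhood of $\mu$. Take a finite subcover of $\Delta$ and a subordinate continuous partition of unity $(\chi_\mu)$, and put

$$
d_s(\lambda)=\sum_\mu\chi_\mu(\lambda)d_{s,\mu}\in C_s .
$$

Let $P\subseteq U$ be the convex hull of the finitely many vectors used, for all $s$, and define $P(\lambda)$ as in Lemma 2.4. The set $W=\{(\lambda,d):\lambda\in\Delta,\ d\in P(\lambda)\}$ is compact. By convexity of $q(\lambda,\cdot)$, we have $q\le-3$ on $W$.

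*Step 2: a uniform estimate.* Let $\kappa=\max_{d\in P}\|d\|$, and fix $\theta\in(0,1]$ with $c\kappa\theta\le1$. For small $t>0$, the functions

$$
(z,\lambda,d)\mapsto\frac{\lambda^T[\tilde F(tz+\theta td)-\tilde F(tz)]}{\theta t}
$$

have a common Lipschitz constant on the compact set $P\times W$. At each point, their upper limit as $t\downarrow0$ is at most $q(\lambda,d)\le-3$. Using a finite net in $P\times W$, we find $b>0$ such that

$$
\lambda^T[\tilde F(x+\theta td)-\tilde F(x)]\le-2\theta t,\qquad 0<t\le b,\quad x\in tP,\quad(\lambda,d)\in W. \tag{11}
$$

We also take $b$ so small that the $\tilde f_l$ are $c$-Lipschitz on the closed ball of radius $2b\kappa$.

*Step 3: the arc.* Put $t_k=b(1+\theta)^{-k}$, so that $t_{k-1}-t_k=\theta t_k$. Fix an integer $\nu\ge1$. Lemma 2.4 with $z=0$, $r=t_\nu$ and $G=0$ gives a $P$-arc $\gamma_\nu$ on $[0,t_\nu]$ along which $\phi$ vanishes.

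Suppose that $\gamma_\nu$ has been extended, with the same properties, to $[0,t_k]$, where $1\le k\le\nu$. Apply Lemma 2.4 with

$$
z=\gamma_\nu(t_k)\in t_kP,\qquad r=\theta t_k,\qquad G=\tilde F-\tilde F(z),
$$

and put $\gamma_\nu(t_k+t)=z+\sigma(t)$ for $0\le t\le r$. Since $P$ is convex, the extension is a $P$-arc on $[0,t_{k-1}]$, and $\phi$ vanishes along it. Since $\sigma(r)\in rP(\lambda)$, (11) gives

$$
\max_l\big[\tilde f_l(\gamma_\nu(t_{k-1}))-\tilde f_l(\gamma_\nu(t_k))\big]=\lambda^TG(z+\sigma(r))\le-2(t_{k-1}-t_k).
$$

After $\nu$ steps, $\gamma_\nu$ is defined on $[0,b]$, and for all $l$,

$$
\tilde f_l(\gamma_\nu(t_k))\le c\kappa t_\nu-2(t_k-t_\nu),\qquad0\le k\le\nu .
$$

By the Arzelà-Ascoli theorem, a subsequence of $(\gamma_\nu)$ converges uniformly to a $P$-arc $\gamma$. It satisfies $\phi\circ\gamma=0$ and $\tilde f_l(\gamma(t_k))\le-2t_k$ for all $k$ and $l$. If $t_{k+1}\le t\le t_k$, then $t_k-t\le\theta t$, and so

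$$
\tilde f_l(\gamma(t))\le-2t_k+c\kappa\theta t\le-t .
$$

This proves (10). □

We can now prove the optimality conditions.

**Theorem 2.1** KKT Condition for (VOP) with One Multiplier per Constraint. *Let $F\in\mathcal F_1$ and let $0$ be locally weakly efficient. If the $\phi$-Abadie CQ holds for some linearization $\phi$, then* (2) *holds.*

*Proof* Otherwise, Lemma 2.3 gives $d_s\in C_s$ with $h_F(d_s)<0$ for all $s\in S$. Apply Lemma 2.4 to these constant maps, with $z=0$, $r=1$ and $G=0$. The vector $d=\sigma(1)$ lies in $\mathrm{co}\{d_s:s\in S\}\subseteq U$ and satisfies $\phi(d)=0$. Hence $d\in T_K$, that is, $\rho(d)=0$. But $h_F(d)<0$ by convexity, contrary to (5). □

**Theorem 2.2** KKT Condition for (VOP) with a Scalarized Objective. *Let $0$ be locally weakly efficient. Suppose that, for some linearization $\phi$, one of the following holds:*

(i) *$F\in\mathcal F_1$ and the arcwise $\phi$-Abadie CQ is satisfied;*

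(ii) *$F\in\mathcal F_2$ and the $\phi$-Zangwill CQ is satisfied.*

*Then* (3) *holds. If moreover $N$ is weak\* closed, there are $\lambda\in\Delta$, $\alpha_i\ge0$ and $\beta_j\in\mathbb R$ such that*

$$
0\in\partial^\diamond(\lambda^TF)+\sum_{i\in M}\alpha_i\partial^\diamond u_i+\sum_{j=1}^n\beta_j\partial^\diamond v_j .
$$

*Proof* Suppose that (3) fails, and let $P$ and $\gamma$ be given by Proposition 2.2.

(i) Since $\|\gamma(t)\|=O(t)$, (4) and (10) give

$$
\liminf_{t\downarrow0}\frac{\mathrm{dist}(\gamma(t),K)}{t}\ge\frac1c .
$$

So $\gamma$ does not touch $K$, contrary to the arcwise CQ.

(ii) Choose $t_k\downarrow0$ such that $\gamma(t_k)/t_k$ converges to some $d\in P\cap Z_\phi$. Choose $d'\in D_K$ with $c\|d'-d\|\le1/2$. For every $l$,

$$
f_l(t_kd')=\tilde f_l(t_kd')+o(t_k)\le-t_k+c\|t_kd'-\gamma(t_k)\|+o(t_k)\le-\frac{t_k}2+o(t_k).
$$

Since $t_kd'\in K$ for large $k$, this contradicts local weak efficiency.

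The last assertion follows from the definition of $N$. □

**Corollary 2.1** *Assume the hypotheses of* [4, Theorem 2.1]*, except that $\mathcal A$ need not be closed. In the Zangwill case,* (3) *holds. In the Abadie case,* (2) *holds, and so does* (3) *if $\mathrm{dist}(td,K)=o(t)$ for every $d\in T_K$.*

*Proof* Take $\phi_j=v_j^\diamond$ in Theorems 2.1 and 2.2. For the last assertion, use (ii)⇒(iii) of Proposition 2.1. □

*Remark 2.1* If $\mathcal A$ is weak\* closed, then $\mathrm{cl}^*N\subseteq\mathcal A$, so Corollary 2.1 contains [4, Theorem 2.1]. The cone $N$ is weak\* closed when, for example, the MP subdifferentials of the constraints are polytopes. For weak\* closed $N$, condition (2) is exactly the inclusion assumed in the sufficient condition [4, Theorem 2.3].

The following examples are in the Euclidean plane. In each, $\mathcal A$ is closed and the generalized Zangwill CQ of [4] holds.

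*Example 2.1* Both improvements are strict.

(a) Let the only constraint be $v(x)=|x_1|-x_2=0$, and let $F(x)=x_1$. Then $\mathcal A=\mathbb R^2$ and $N=\{\xi:|\xi_1|\le|\xi_2|\}$. The origin is not a local minimizer. It satisfies (1) and violates (2).

(b) Let there be no constraints, and let $f_{1,2}(x)=\pm(x_2-|x_1|)-x_1/2$. Then $\partial^\diamond f_{1,2}=[-3/2,1/2]\times\{\pm1\}$, so (2) holds. With $\mu=\lambda_1-\lambda_2$, we have $\partial^\diamond(\lambda^TF)=\{(\mu a-1/2,\mu):|a|\le1\}$, so (3) fails.

*Example 2.2* The closure cannot be omitted. Let the only constraint be $v(x)=\|x\|+x_2=0$. Then $K=\{0\}\times(-\infty,0]$, $\mathcal A=\mathbb R^2$ and $N=\{\xi:\xi_2\ne0\}\cup\{0\}$. The origin minimizes $x_1$ on $K$, but $(-1,0)\notin N$.

*Example 2.3* The constraints cannot in general be moved inside the subdifferential in (3). Let $u_1(x)=|x_1|+x_2$ and $u_2(x)=\|x\|^2-u_1(x)$. Then $K=U=\{0\}$ and $N=\mathcal A=\mathbb R^2$. The origin minimizes $f(x)=x_1$ on $K$. However,

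$$
\partial^\diamond(f+\alpha_1u_1+\alpha_2u_2)=(1,0)+(\alpha_1-\alpha_2)\big([-1,1]\times\{1\}\big)
$$

never contains $0$.

## 3 Weakest Constraint Qualifications for (VOP)

In this section we examine how far the qualifications of Sect. 2 are necessary. We say that a condition is *valid* for a class of objectives if it holds for every $F$ in the class, with any finite number of components, for which the origin is locally weakly efficient.

Adding one free variable to (VOP) gives the problem

$$
\text{(VOP)}'\quad\min\ F(x,t),\quad\text{s.t.}\quad u_i(x)\le0,\quad v_j(x)=0,\quad t\in\mathbb R .
$$

We use the sum norm on $X\times\mathbb R$. The feasible set of (VOP)′ is $K\times\mathbb R$, and its multiplier cone is $N\times\{0\}$.

If every $v_j$ is Gâteaux differentiable at $0$, then (7) shows that $\phi_j=Dv_j(0)$ is the only linearization. In this case Theorem 2.2(i) has a converse.

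**Theorem 3.1** Weakest CQ for the Scalarized KKT Condition. *Let every $v_j$ be Gâteaux differentiable at $0$, and let $\phi_j=Dv_j(0)$. Consider the following statements:*

(i) *The arcwise $\phi$-Abadie CQ holds.*

(ii) *Condition* (3) *for* (VOP)′ *is valid for Lipschitz objectives.*

(iii) *Condition* (3) *for* (VOP) *is valid for Lipschitz objectives.*

*Then* (i) *and* (ii) *are equivalent and imply* (iii)*. If $Z_\phi\cap(-Z_\phi)=\{0\}$, all three are equivalent.*

*Proof* The projection onto $X$ of an arc tested by the arcwise CQ for (VOP)′ is an arc tested for (VOP), and $\mathrm{dist}((x,t),K\times\mathbb R)=\mathrm{dist}(x,K)$. So (i) passes to (VOP)′. By Theorem 2.2, (i) implies (ii) and (iii).

Now suppose that (i) fails. After shortening the arc, we have a polytope $P\subseteq U$, a $P$-arc $\gamma$ with $\phi\circ\gamma=0$, and $\delta>0$ such that

$$
\mathrm{dist}(\gamma(t),K)\ge\delta t,\qquad0\le t\le b. \tag{12}
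$$

Since $\phi$ is linear, we may replace $P$ by the polytope $P\cap\ker\phi$. Thus $P\subseteq Z_\phi\subseteq C_s$ for all $s\in S$. Extend $\gamma$ to $\mathbb R$, using a fixed velocity from $P$ outside $[0,b]$. Then (8) holds on $\mathbb R$.

Let $e_1,\dots,e_r$ be a basis of the span of $P$ consisting of unit vectors. Extend the coordinate functionals to $\xi_1,\dots,\xi_r\in X^*$, and put

$$
\pi x=\sum_a\langle\xi_a,x\rangle e_a,\qquad \varepsilon=\frac{\delta}{r+1}.
$$

Let $F(x,t)$ have the $2r+1$ Lipschitz components

$$
\|x-\pi x\|-\varepsilon t,\qquad\pm\langle\xi_a,x-\gamma(t)\rangle-\varepsilon t\quad(a=1,\dots,r).
$$

If all of them are negative, then $t>0$ and

$$
\|x-\gamma(t)\|\le\|x-\pi x\|+\sum_a|\langle\xi_a,x-\gamma(t)\rangle|<\delta t .
$$

For $t\le b$, (12) then gives $x\notin K$. Hence the origin is locally weakly efficient for (VOP)′.

For each $\lambda\in\Delta$ there is $\eta\in X^*$ such that

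$$
\lambda^TF(x,t)=\lambda_1\|x-\pi x\|+\langle\eta,x-\gamma(t)\rangle-\varepsilon t .
$$

Let $w$ minimize $\eta$ on $P$. Then $\pi w=w$, and (8) gives $\langle\eta,\gamma(t+\tau)-\gamma(t)\rangle\ge\tau\langle\eta,w\rangle$ for $\tau\ge0$. Therefore

$$
\lambda^TF(x+\tau w,t+\tau)-\lambda^TF(x,t)\le-\varepsilon\tau,\qquad\forall(x,t),\ \forall\tau\ge0. \tag{13}
$$

So $(\lambda^TF)^\diamond(w,1)\le-\varepsilon$, while $(w,1)\in C_s\times\mathbb R$ for every $s$. By Lemma 2.3, no $\lambda$ satisfies (3) for (VOP)′. Thus (ii) fails.

Suppose in addition that $Z_\phi\cap(-Z_\phi)=\{0\}$. The finitely generated cone $Q=\mathbb R_+P$ is then pointed, and it is nonzero by (12). Hence some $\zeta\in X^*$ is positive on $Q\setminus\{0\}$, and

$$
P_1=\{d\in Q:\langle\zeta,d\rangle=1\}
$$

is a polytope in $Z_\phi$. The function $\psi(t)=\langle\zeta,\gamma(t)\rangle$ is continuous and nondecreasing on $[0,b]$. It satisfies $\psi(b)>0$ and $\psi(t)\le\kappa t$ for some $\kappa>0$. Moreover,

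$$
\gamma(t')-\gamma(t)\in(\psi(t')-\psi(t))P_1\quad\text{whenever }t\le t'.
$$

So $\gamma=\gamma_1\circ\psi$ on $[0,b]$ for a $P_1$-arc $\gamma_1$ on $[0,\psi(b)]$. This arc satisfies (12) with $\delta/\kappa$ in place of $\delta$.

Construct $F$ as above from $\gamma_1$ and $P_1$, and put $F_1(x)=F(x,\langle\zeta,x\rangle)$. The origin is locally weakly efficient for $F_1$ on $K$. Since $\zeta=1$ on $P_1$, (13) shows that for each $\lambda$ there is $w\in P_1$ with $(\lambda^TF_1)^\diamond(w)<0$. By Lemma 2.3, (iii) fails. □

*Remark 3.1* Theorem 3.1 allows nonsmooth inequality constraints. If the $v_j$ are nonsmooth, it applies to the system in which $v_j=0$ is written as $\pm v_j\le0$. The multiplier cone of that system is $\mathcal A$. The theorem then describes when (3) is valid with $\mathrm{cl}^*\mathcal A$ in place of $\mathrm{cl}^*N$.

In the next three examples, $K$ is a closed subset of the Euclidean plane, described by the single constraint $u(x)=\mathrm{dist}(x,K)^2\le0$. Then $Du(0)=0$, so $U=Z_\phi=\mathbb R^2$ and $N=\mathcal A=\{0\}$. The Fritz John rule is vacuous in these examples, and $\mathrm{dist}(\cdot,K)$ is not bounded by a multiple of $u$ near $0$.

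*Example 3.1* The Abadie CQ of [4] does not imply (3), even for two Lipschitz objectives. Let $g(t)=t\sin\ln|t|$, with $g(0)=0$. This function is $\sqrt2$-Lipschitz. Put

$$
K=\{x:|x_2-g(x_1)|\ge x_1/2\},\qquad f_{1,2}(x)=\pm(x_2-g(x_1))-x_1/2 .
$$

If $d_1\le0$, then $td\in K$ for all $t>0$. If $d_1>0$, choose $\varepsilon=\pm1$ with $\varepsilon d_2\le0$. Then $td\in K$ whenever $\sin\ln(td_1)=\varepsilon$. Hence $T_K=\mathbb R^2$, and the Abadie CQ holds. The origin is weakly efficient, because $\max\{f_1,f_2\}\ge0$ on $K$. However, with $\mu=\lambda_1-\lambda_2$,

$$
\partial^\diamond(\lambda^TF)\subseteq\{(\mu a-1/2,\mu):|a|\le\sqrt2\},
$$

and this set does not contain $0$.

*Example 3.2* The arcwise CQ is strictly weaker than (ii) of Proposition 2.1, and hence than the Zangwill CQ. Let $K$ be the complement of the union of the pairwise disjoint open discs with centers $((-2)^{-k},0)$ and radii $2^{-k-1}$, $k\ge0$. An arc that avoids $K$ for all small $t>0$ stays in one disc, and so cannot tend to $0$. Thus the arcwise CQ holds. On the other hand, each $t\in(0,1]$ satisfies $2/3\le2^kt\le4/3$ for some $k\ge0$. One of the points $(\pm t,0)$ is therefore at distance at least $2^{-k}/6\ge t/8$ from $K$.

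*Example 3.3* Pointedness cannot be dropped from the last assertion of Theorem 3.1. Let $\omega(t)=t(\cos\ln t,\sin\ln t)$, with $\omega(0)=0$, and let $K=\omega([0,\infty))$. The arc $-\omega$ has velocities in $[-2,2]^2$. By self-similarity, $\mathrm{dist}(-\omega(t),K)/t$ is a positive constant. So the arcwise CQ fails.

Suppose that (3) fails for a Lipschitz $F$ for which $0$ is locally weakly efficient. Let $\gamma$ be the arc of Proposition 2.2. By (4), $\gamma(t)\notin K$ for small $t>0$. Since (3) fails for $\lambda=(1,0,\dots,0)^T$, there is $d$ with $f_1^\diamond(d)<0$. Taking $z=-d$ in Definition 2.2 gives $f_1(-td)>0$ for small $t>0$. By (10), $\gamma(t)$ therefore avoids the ray $-\mathbb R_+d$ for small $t>0$, and so it has a bounded continuous polar angle $\vartheta(t)$. Then $\vartheta(t)-\ln\|\gamma(t)\|\to+\infty$ as $t\downarrow0$. This difference is a multiple of $2\pi$ for arbitrarily small $t$, and for such $t$ we have $\gamma(t)\in K$, a contradiction. Hence (iii) of Theorem 3.1 holds.

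We turn to condition (2). Here the characterization needs neither an additional variable nor differentiability of the $v_j$. For $s\in S$, put

$$
B_s=\mathrm{co}\Big(\{0\}\cup\bigcup_{i\in M}\partial^\diamond u_i\cup\bigcup_js_j\partial^\diamond v_j\Big).
$$

This set is weak\* compact, and $N_s=\bigcup_{k\ge1}kB_s$. Its support function is

$$
p_s(d)=\max\{0,\ u_i^\diamond(d)\ (i\in M),\ (s_jv_j)^\diamond(d)\ (j=1,\dots,n)\}.
$$

**Theorem 3.2** Weakest CQs for the KKT Condition with One Multiplier per Constraint.

(i) *Condition* (2) *is valid for $\mathcal F_1$ if and only if every polytope that meets each $C_s$, $s\in S$, also meets $T_K$.*

(ii) *Condition* (2) *with $N$ in place of $\mathrm{cl}^*N$ is valid for $\mathcal F_1$ if and only if, for every nonempty convex set $P\subseteq X$,*

$$
\inf_Pp_s=0\quad\forall s\in S\qquad\Longrightarrow\qquad\inf_P\rho=0 .
$$

*Both assertions remain true if $\mathcal F_1$ is replaced by the class of scalar Lipschitz objectives.*

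*Proof* *Sufficiency.* Let $F\in\mathcal F_1$ and let $0$ be locally weakly efficient.

If (2) fails, Lemma 2.3 gives $d_s\in C_s$ with $h_F(d_s)<0$. By (5), the polytope $\mathrm{co}\{d_s:s\in S\}$ misses $T_K$. So the condition in (i) is violated.

If (2) fails with $N$ in place of $\mathrm{cl}^*N$, then $0\notin\mathrm{co}\{\bigcup_l\partial^\diamond f_l\}+kB_s$ for all $s$ and $k$. Separation gives $d$ with $h_F(d)+kp_s(d)<0$. After scaling, $h_F(d)=-1$ and $p_s(d)<1/k$. The convex set $P=\{d:h_F(d)\le-1\}$ thus satisfies $\inf_Pp_s=0$ for all $s$. By (5), $\rho\ge1/c$ on $P$. So the condition in (ii) is violated.

*Necessity.* Let $P$ violate the condition in (i) or in (ii). In either case, $P$ is convex and $\delta=\inf_P\rho>0$. Put

$$
h(x)=\inf\{\|x-td\|-t\delta:\ t\ge0,\ d\in P\}.
$$

Since $\rho(x)\ge t\delta-\|x-td\|$ for all such $t$ and $d$, we have $-\rho\le h\le\|\cdot\|$. The function $h$ is 1-Lipschitz, and $h\le-\delta$ on $P$. It is sublinear, because $\{(td,t):t\ge0,\ d\in P\}$ is a convex cone. Define

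$$
f(x)=\max\{h(x),-\mathrm{dist}(x,K)\}.
$$

Then $f$ is Lipschitz, $f(0)=0$, and $f\ge0$ on $K$. Since $-\rho\le h$,

$$
\frac{f(td)}t=\max\Big\{h(d),-\frac{\mathrm{dist}(td,K)}t\Big\}\to h(d)\quad\text{as }t\downarrow0 .
$$

It follows that $f^\diamond(d)=\sup_z[h(z+d)-h(z)]=h(d)$. In particular, $f^\diamond\le-\delta$ on $P$.

In case (i), $P$ meets every $C_s$, so (2) fails for $f$ by Lemma 2.3. In case (ii), an inclusion $0\in\partial^\diamond f+kB_s$ would give $h+kp_s\ge0$. Then $p_s\ge\delta/k$ on $P$, contrary to $\inf_Pp_s=0$. Hence $0\notin\partial^\diamond f+N$. □

*Remark 3.2* We have not determined the weakest CQ for (3) in two cases: when some $v_j$ is not Gâteaux differentiable, and when $Z_\phi$ contains a line and no free variable is added. In both cases, the arcwise CQ remains sufficient for $F\in\mathcal F_1$ by Theorem 2.2.

## References

1. Michel, P., Penot, J.-P.: Calcul sous-différentiel pour des fonctions lipschitziennes et non lipschitziennes. C. R. Acad. Sci. Paris Sér. I Math. **298**, 269–272 (1984)
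2. Michel, P., Penot, J.-P.: A generalized derivative for calm and stable functions. Differ. Integral Equ. **5**, 433–454 (1992)
3. Ye, J.J.: Nondifferentiable multiplier rules for optimization and bilevel optimization problems. SIAM J. Optim. **15**, 252–274 (2004)
4. Huang, N.J., Li, J., Wu, S.Y.: Optimality conditions for vector optimization problems. J. Optim. Theory Appl. **142**, 323–342 (2009)
5. Ioffe, A.D.: A Lagrange multiplier rule with small convex-valued subdifferentials for nonsmooth problems of mathematical programming involving equality and nonfunctional constraints. Math. Program. **58**, 137–145 (1993)
6. Ye, J.J.: Multiplier rules under mixed assumptions of differentiability and Lipschitz continuity. SIAM J. Control Optim. **39**, 1441–1460 (2001)
7. Giorgi, G., Jiménez, B., Novo, V.: On constraint qualifications in directionally differentiable multiobjective optimization problems. RAIRO Oper. Res. **38**, 255–274 (2004)
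8. Dolgopolik, M.V.: A new constraint qualification and sharp optimality conditions for nonsmooth mathematical programming problems in terms of quasidifferentials. SIAM J. Optim. **30**, 2603–2627 (2020)
9. Gould, F.J., Tolle, J.W.: A necessary and sufficient qualification for constrained optimization. SIAM J. Appl. Math. **20**, 164–172 (1971)
10. Haeser, G., Ramos, A.: Constraint qualifications for Karush-Kuhn-Tucker conditions in multiobjective optimization. J. Optim. Theory Appl. **187**, 469–487 (2020)
11. Stein, O., Volk, M.: Generalized polarity and weakest constraint qualifications in multiobjective optimization. J. Optim. Theory Appl. (2023). doi:10.1007/s10957-023-02256-7
12. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley-Interscience, New York (1983)
13. Halkin, H.: Implicit functions and optimization problems without continuous differentiability of the data. SIAM J. Control **12**, 229–236 (1974)
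14. Hartman, P., Stampacchia, G.: On some non-linear elliptic differential-functional equations. Acta Math. **115**, 271–310 (1966)
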